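# Multi-Fidelity Policy Gradients with Near-Optimal High-Fidelity Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-fidelity policy gradient (MFPG) method of Liu et al. (2026a) uses a cheap simulator as a control variate. At correlation $\rho$, its guarantee needs $O((1-\rho^2)\epsilon^{-4})$ high-fidelity trajectories to find an $\epsilon$-stationary policy. The best single-fidelity methods need $O(\epsilon^{-3})$. We show that the two gains can be obtained together. With bounded, Lipschitz scores and $d$ parameters, the leading term can be reduced to the smaller of $O(\sqrt{1-\rho^2}\,\epsilon^{-3})$ and $\tilde O(d(1-\rho^2)\epsilon^{-3})$. For analytic policy classes, including log-linear softmax, it is $\tilde O((1-\rho^2)\epsilon^{-3})$ in every dimension. Neither the control variate coefficient nor the simulator mean has to be known. We prove a matching $\tilde\Omega((1-\rho^2)\epsilon^{-3})$ lower bound for algorithms that observe whole trajectories and make polynomially many simulator calls. Throughout, $\rho$ is the correlation of the gradients. We show that correlation of the scalar losses does not suffice, even for the original bound.

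## 1 Introduction

In many applications of reinforcement learning, trajectories from the target environment are costly and trajectories from an inaccurate simulator are almost free. Liu et al. (2026a) run both environments from the same initial state with the same action noise, and use the simulated gradient to cancel noise in the real one. Their main theorem multiplies the variance term in the REINFORCE bound by $1-\rho^2$. The exponent of $\epsilon$ is unchanged. For any fixed $\rho<1$, the guarantee is therefore eventually worse than that of recursive methods that never call a simulator.

We ask how many high-fidelity trajectories are really needed. The table lists leading terms.

| Result | Additional condition | High-fidelity trajectories |
|---|---|---|
| Liu et al. (2026a) | exact coefficient and mean | $O((1-\rho^2)\epsilon^{-4})$ |
| Shen et al. (2019), Paczolay et al. (2026) | no simulator used | $O(\epsilon^{-3})$ |
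| Theorem 1(a) | none | $O(\sqrt{1-\rho^2}\,\epsilon^{-3})$ |
| Theorem 1(b) | scores smooth of order $q$ | $O(q^3(1-\rho^2)^{1-1/(2q)}\epsilon^{-3})$ |
| Theorem 1(b) | analytic scores | $\tilde O((1-\rho^2)\epsilon^{-3})$ |
| Theorem 1(c) | none | $\tilde O(d(1-\rho^2)\epsilon^{-3})$ |
| Theorem 2 | $d\gtrsim\log(1/\epsilon)$, polynomial budget | $\tilde\Omega((1-\rho^2)\epsilon^{-3})$ |

Inserting a control variate into a recursive method gives only the square root in Theorem 1(a). The reason is that correlation is assumed at each policy separately, while recursion needs differences of gradients between policies. We give two ways to recover the full factor. Neither assumes that the two environments have similar dynamics, rewards or Hessians.

## 2 Related Work

We discuss three lines of work: simulators as control variates, faster stochastic gradient methods, and lower bounds.

**Simulators as control variates.** Liu et al. (2026b) extend MFPG to actor-critic learning. Hemo et al. (2026) analyze the bias and variance of a simulator control variate for temporal-difference learning, and distinguish gradient-level from loss-level coefficients. Sample splitting for an estimated coefficient is classical (Avramidis & Wilson, 1993); see Mani et al. (2025) for a finite-sample analysis. Our replay step borrows the inference of noise variables from observed trajectories (Heess et al., 2015; Buesing et al., 2019).

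**Faster stochastic gradient methods.** Our recursion is SPIDER (Fang et al., 2018), and Theorem 1(a) uses the difference estimator of Shen et al. (2019). Paczolay et al. (2026) obtain $O(\epsilon^{-3})$ from first-order information alone.

The closest general result is that of Chayti & Karimireddy (2024). For a target $f$ and a helper $h$, they obtain the leading term $\delta\sigma_{f-h}\epsilon^{-3}$ when the sampled gradient of $f-h$ has variance $\sigma_{f-h}^2$ and is $\delta$-Lipschitz. Correlation does not make $\delta$ small, and our coefficient is unknown and depends on the policy.

He (2024) uses extrapolation to obtain $\tilde O(\epsilon^{-3-1/p})$ under $p$th-order smoothness. Theorem 1(b) builds on this idea. It removes the extrapolation bias by importance sampling, so the exponent is $3$ at every order.

**Lower bounds.** Paczolay et al. (2026) prove $\Omega(\epsilon^{-3})$ in a black-box model that hides states and actions. Cesani et al. (2026) prove $\Omega(\epsilon^{-2})$ for global optimality under gradient domination. Neither model has a simulator. Our construction draws on chains of hidden directions (Carmon et al., 2020; Arjevani et al., 2023) and on hidden paths in low dimension (Vavasis, 1993; Bubeck & Mikulincer, 2020).

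## 3 Preliminaries

**Multi-fidelity environments.** Two Markov decision processes $\mathcal M^h,\mathcal M^l$ share standard Borel state and action spaces, an initial distribution, a horizon $T$ and a discount $\gamma\in[0,1]$. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, computes its action from the state and independent noise $\omega_t$.

As in Liu et al. (2026a), a *coupled pair* $(\tau^h,\tau^l)$ shares the initial state and the noise sequence. Transition and reward randomness is independent across environments. The simulator $\mathcal M^l$ can be reset to a given initial state.

**Policy gradients.** The objective is $J(\theta)=\mathbb E\sum_{t<T}\gamma^tr_t^h$. Write $\psi_\theta=\nabla_\theta\log\pi_\theta$ and $S_t=\sum_{i\le t}\psi_\theta(a_i|s_i)$. The REINFORCE loss and gradient are
$$X_\theta(\tau)=\sum_{t<T}\gamma^tr_t\sum_{i\le t}\log\pi_\theta(a_i|s_i),\qquad g_\theta(\tau)=\sum_{t<T}\gamma^tr_tS_t .$$
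Put $g^h=g_\theta(\tau^h)$ and $g^l=g_\theta(\tau^l)$. With this normalization, $\mathbb Eg^h=\nabla J(\theta)$.

For random vectors, $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$ and $\operatorname{Var}Y=\|Y-\mathbb EY\|^2_{L^2}$. Covariances are defined with the inner product.

## 4 Recursive and Replayed Multi-Fidelity Policy Gradients

**A control variate estimated from samples.** Fix $\theta$ and $n\ge2$, and write $(Y,Z)=(g^h,g^l)$. Draw $2n$ coupled pairs and $n^2-n$ further simulator trajectories.

- The first $n$ pairs form the *pilot*, with unbiased sample variance $s_Z^2$ and sample covariance $s_{YZ}$.
- The other $n$ pairs have sample means $\bar Y,\bar Z$.
- The $Z$-values of these last pairs and of the further trajectories form the *pool*. It has $n^2$ entries, mean $\hat\mu$ and unbiased sample variance $\tilde s_Z^2$.

Set $\hat c=s_{YZ}/s_Z^2$ if $s_Z>\tilde s_Z/2$, and $\hat c=0$ otherwise. Define
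$$\hat g_n(\theta)=\bar Y-\hat c\,(\bar Z-\hat\mu).$$

**Lemma 1 (Error with estimated coefficient and mean).** *Suppose $\|Y\|\le G$, $Z$ is square integrable, and $\min_c\operatorname{Var}(Y-cZ)\le\nu^2$. Then $\hat g_n(\theta)$ is unbiased and*
$$\|\hat g_n(\theta)-\nabla J(\theta)\|_{L^2}\le 7\nu/\sqrt n+9G/n .$$

Thus $n(\delta):=2+\lceil196\nu^2/\delta^2+18G/\delta\rceil$ gives error at most $\delta$.

**Recursive updates.** Algorithm 1 in Appendix A occasionally computes an accurate $\hat g_n$. In between, it adds unbiased estimates of gradient differences. For smooth scores, we estimate a difference by interpolating $\hat g_n$ at several points on a line. Only the small interpolation remainder is estimated without the simulator.

**Replaying trajectories at another policy.** Reweighting an old coupled pair does not give a coupled pair for a new policy. Instead, given a high-fidelity trajectory $\tau$ collected at $\theta_0$, we *replay it at $\theta$* as follows.

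1. Accept $\tau$ with probability $w/2$, where $w=\prod_t\pi_\theta(a_t|s_t)/\pi_{\theta_0}(a_t|s_t)$.
2. Independently for each $t$, draw $\omega_t$ from its conditional law given that $\pi_\theta$ selects $a_t$ in $s_t$.
3. Run the simulator from $s_0$ with $\pi_\theta$ and this noise.

Step 2 involves only the policy. For a location-scale policy, it amounts to standardizing the action.

**Lemma 2 (Exactness of replay).** *Suppose $\|\psi\|\le B$ and $\|\theta-\theta_0\|\le R:=1/(2TB)$. Then $\tau$ is accepted with probability $1/2$. Given acceptance, the result has the law of a coupled pair at $\theta$.*

Algorithm 2 in Appendix A uses one high-fidelity batch for all its steps within a ball of radius $R$. Both lemmas are proved in Appendix B.

## 5 Theoretical Analysis

The first five assumptions are those of Liu et al. (2026a). Each holds for all $\theta,s,a$.

**Assumption 1 (Bounded Rewards).** Rewards in both environments lie in $[-U,U]$.

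**Assumption 2 (Differentiable Policy).** The score $\psi_\theta(a|s)$ exists.

**Assumption 3 (Bounded Scores).** $\|\psi_\theta(a|s)\|\le B$.

**Assumption 4 (Lipschitz Scores).** The map $\theta\mapsto\psi_\theta(a|s)$ is $L_\Theta$-Lipschitz.

**Assumption 5 (Bounded Variance).** $\operatorname{Var}g^h\le\sigma^2$.

**Assumption 6 (Gradient Correlation).** For some $\rho\in[0,1]$,
$$\min_{c\in\mathbb R}\operatorname{Var}(g^h-cg^l)\le(1-\rho^2)\operatorname{Var}g^h .$$

For nondegenerate gradients, this says that their correlation is at least $\rho$ in absolute value. The minimizing $c$ may depend on $\theta$ in any way.

Let $\Delta\ge\sup J-J(\theta_1)$, where $\theta_1$ is the initial parameter. The theorem of Liu et al. states that, for step sizes $\alpha_k$ and their smoothness constant $L_T$,
$$\min_{k\le N}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{\Delta+(1-\rho^2)\sigma^2L_T\sum_k\alpha_k^2/2}{\sum_k(\alpha_k-\alpha_k^2L_T/2)} .\tag{1}$$
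They phrase the correlation hypothesis for the scalar losses $X_\theta$, but their proof applies the factor $1-\rho^2$ to the gradient variance. Appendix E shows that (1) can fail under the scalar hypothesis. We therefore use the gradient version.

One part of our theorem uses more smoothness.

**Assumption 7 (Scores of Order $q$).** For every unit vector $e$, the map $u\mapsto\psi_{\theta+ue}(a|s)$ is $C^q$. Its $j$th derivative has norm at most $B\,j!\,\Lambda^j$ for $j\le q$.

We call the scores *analytic* if this holds for all $q$ with one $\Lambda$. A log-linear softmax policy with feature norms at most $\Phi$ is analytic with $B=2\Phi$ and $\Lambda=4\Phi$. Indeed, its score is holomorphic and bounded by $4\Phi$ on $|\operatorname{Im}u|\le1/(2\Phi)$, so Cauchy's estimate applies.

Define
$$G=UB\sum_{t<T}\gamma^t(t+1),\qquad L=U\sum_{t<T}\gamma^t\big((t+1)^2B^2+(t+1)L_\Theta\big),$$
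$$\nu^2=(1-\rho^2)\sigma^2,\qquad m=\frac{\nu^2}{\epsilon^2}+\frac G\epsilon .$$
Then $\|g^h\|\le G$, so we may take $\sigma\le G$. Lemma 3 shows that $J$ is $L$-smooth, and $L\le L_T$. We assume $\epsilon\le\min\{G,\sqrt{2L\Delta}\}$, since otherwise $\theta_1$ is already $\epsilon$-stationary.

**Theorem 1.** *Under Assumptions 1–6, a parameter $\hat\theta$ with $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$ can be found from $N^h$ high-fidelity trajectories, for each of the following bounds.*

*(a) In every dimension,*
$$N^h=O\Big(m+\frac{L\Delta\sqrt m}{\epsilon^2}\Big)=O\big(\sqrt{1-\rho^2}\,\epsilon^{-3}+\epsilon^{-5/2}\big).$$

*(b) In every dimension, if Assumption 7 also holds,*
$$N^h=O\Big(q^3\big[(1-\rho^2)^{1-\frac1{2q}}\epsilon^{-3}+\epsilon^{-8/3}\big]\Big).$$

*(c) In dimension $d$,*
$$N^h=\tilde O\Big(d\,m\Big(1+\frac{TB\Delta}{\epsilon}\Big)\Big)=\tilde O\Big(d\big[(1-\rho^2)\epsilon^{-3}+\epsilon^{-2}\big]\Big).$$

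*The expressions in $m$ hide absolute constants. The others hide constants that depend only on $G,L,\Delta,TB,\Lambda$. The notation $\tilde O$ also hides one logarithm. The number of simulator trajectories is polynomial in $1/\epsilon$, $q$ and $d$.*

For analytic scores and $\epsilon\le1$, take $q=1+\lceil\log(1/\max\{1-\rho^2,\epsilon\})\rceil$ in (b). This gives the dimension-free bound
$$N^h=O\big(q^3[(1-\rho^2)\epsilon^{-3}+\epsilon^{-8/3}]\big).\tag{2}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho\in[0,1)$, $\Delta\in(0,1]$ and $M\ge\max\{2,1/\epsilon\}$. Suppose that*
$$\epsilon\le c\min\{\Delta,\sqrt{1-\rho^2}\}/\log^4M,\qquad d\ge c^{-1}\log M .$$
*There is a family of problems with $T=U=B=L_\Theta=\sigma=1$ and initial gap at most $\Delta$ that satisfies Assumptions 1–7, with $\Lambda=4$ and every $q$, and is hard in the following sense. Let an algorithm use at most $M$ trajectories, of which at most*
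$$\frac{c\,(1-\rho^2)\Delta}{\epsilon^3\log^{11/2}M}$$
*are high-fidelity, and let it output at most $M$ parameters. On some problem in the family, with probability at least $4/5$, every output has $\|\nabla J\|\ge2\epsilon$. This holds even if the algorithm may choose arbitrary actions in both environments.*

**Proof Sketch.** Part (a) balances the cost of accurate gradients against that of differences. In (b), interpolation over a width $h\asymp\nu^{1/q}$ makes the remainder as small as the control variate noise. In (c), a union bound makes one batch accurate on a grid covering a ball, and leaving the ball raises $J$ by $\Omega(\epsilon R)$.

For Theorem 2, every stationary point lies at the end of a corridor with $\tilde\Omega(\Delta/\epsilon)$ hidden keys. The simulator contains the same corridor, which keeps the correlation high. Only the target environment gives hints about the next key, and reading a hint takes $\tilde\Omega((1-\rho^2)/\epsilon^2)$ samples. The full proofs are in Appendices C and D.

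Taking $M$ polynomial in $1/\epsilon$ shows that (2) is optimal up to logarithms when $1-\rho^2\ge\epsilon^{1/3}$ and $d\gtrsim\log(1/\epsilon)$. If $d$ is also polylogarithmic, then (c) is optimal up to logarithms for all $1-\rho^2\ge\epsilon$, without Assumption 7.

Bound (1) assumes an exact coefficient and simulator mean. Under that assumption, the error in Lemma 1 becomes $\nu/\sqrt n$, and the proof of (a) applies with $m=1+\nu^2/\epsilon^2$. With the same $m$, bound (1) yields $O(L\Delta m/\epsilon^2)$. So, up to constants, (a) is never worse on equal terms. Finally, running any of our algorithms with $\epsilon=2^{-j}$ gives summable expected squared gradients. The gradients at the outputs therefore tend to zero almost surely.

## 6 Conclusions

A correlated simulator can reduce the $\epsilon^{-3}$ complexity of policy optimization by the full factor $1-\rho^2$, up to logarithms. With a polynomial simulator budget, no larger reduction is possible in general.

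**Limitations & future work.** For large $d$ and scores that are only Lipschitz, a gap remains between $\sqrt{1-\rho^2}$ and $1-\rho^2$. We have not optimized the horizon dependence or the lower-order terms. The batch sizes require bounds on the problem constants, including $\nu$. The algorithms have not been tested experimentally.

## A Complete Algorithms

Both algorithms use the step length $\eta=\epsilon/(4L)$.

**Algorithm 1 (Recursive MFPG).** The inputs are a period $p$ and a difference estimator from Appendix C. For $k=1,\dots,K=\lceil32L\Delta/\epsilon^2\rceil$:

1. If $p$ divides $k-1$, set $v_k=\hat g_{n(\epsilon/12)}(\theta_k)$.
2. Otherwise, set $v_k$ to $v_{k-1}$ plus a fresh estimate of $\nabla J(\theta_k)-\nabla J(\theta_{k-1})$.
3. Set $\theta_{k+1}=\theta_k+\eta v_k/\|v_k\|$, using any unit direction if $v_k=0$.

Let $\bar v=K^{-1}\sum_k\|v_k\|$. Return $\theta_k$ for a uniformly random $k$ among those with $\|v_k\|\le2\bar v$.

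**Algorithm 2 (Replayed MFPG).** Use the grid $\theta_1+\frac{\eta}{4\sqrt d}\mathbb Z^d$ and set
$$n=n(\epsilon/96),\quad P=1+\Big\lfloor\frac{5\Delta}{\epsilon R}\Big\rfloor,\quad b=\Big\lceil4\log\Big(\frac{4PG^2}{\epsilon^2}\Big(1+\frac{8R\sqrt d}{\eta}\Big)^d\Big)\Big\rceil .$$
Start at $\theta=\theta_1$.

1. Begin a phase. Set $\theta_0=\theta$ and collect $b$ blocks of $8n$ high-fidelity trajectories at $\theta_0$.
2. Replay each block at $\theta$. Compute $\hat g_n(\theta)$ from its first $2n$ accepted pairs and fresh simulator trajectories. If fewer are accepted, use $0$.
3. Let $v$ be a block estimate within $\epsilon/12$ of more than half of the block estimates, or $0$ if none exists. This is the selection rule of Nemirovski & Yudin (1983).
4. If $\|v\|\le5\epsilon/8$, return $\theta$. Otherwise move to the grid point nearest to $\theta+\eta v/\|v\|$.
5. Go to step 1 if $\|\theta-\theta_0\|>R$, and to step 2 otherwise.

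Return the current point if more than $P$ phases or $\lceil5\Delta/(\eta\epsilon)\rceil$ moves would be needed.

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $c=\operatorname{Cov}(Y,Z)/\operatorname{Var}Z$, with $c=0$ if $\operatorname{Var}Z=0$. Put $W=Y-cZ$ and $v^2=\operatorname{Var}Y$. Then $\operatorname{Var}W\le\nu^2$ and $c^2\operatorname{Var}Z\le v^2\le G^2$. We have
$$\hat g_n-\mathbb EY=(\bar W-\mathbb EW)+c(\hat\mu-\mathbb EZ)-(\hat c-c)(\bar Z-\hat\mu).$$
The first two terms are centered, with $L^2$ norms at most $\nu/\sqrt n$ and $G/n$.

Condition on the pilot and the unordered pool. This fixes $\hat c$, and $\bar Z$ becomes the mean of $n$ pool entries drawn without replacement. Hence the third term is conditionally centered, with $L^2$ norm at most $\|(\hat c-c)\tilde s_Z\|_{L^2}/\sqrt n$.

A U-statistic of order two has variance at most $2/n$ times that of its kernel (Hoeffding, 1948). The kernel of $s_Y^2$ lies in $[0,2G^2]$ and has mean $v^2$. So $\operatorname{Var}(s_Y^2)\le4G^2v^2/n$. Since $v|s_Y-v|\le|s_Y^2-v^2|$, we obtain $\|s_Y-v\|_{L^2}\le2G/\sqrt n$, which is trivial if $v=0$.

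The sample standard deviation is a seminorm, so $\big||c|s_Z-s_Y\big|\le s_W$. Therefore
$$\big\||c|s_Z-v\big\|_{L^2}\le\nu+2G/\sqrt n .$$
The same bound holds for $\tilde s_Z$, by attaching an unobserved partner $Y$ to each extra simulator sample.

If $s_Z>\tilde s_Z/2$, Cauchy–Schwarz gives $|\hat c-c|\le s_W/s_Z$, so $|\hat c-c|\tilde s_Z\le2s_W$. Otherwise $|\hat c-c|\tilde s_Z=|c|\tilde s_Z\le2|c|(\tilde s_Z-s_Z)$. Thus
$$\|(\hat c-c)\tilde s_Z\|_{L^2}\le2\nu+4(\nu+2G/\sqrt n).$$
Adding the three bounds proves the lemma. ∎

*Proof of Lemma 2.* We have $w\le e^{TBR}<2$, and $w$ is the density of the trajectory law at $\theta$ relative to that at $\theta_0$. So acceptance has probability $1/2$, and an accepted trajectory has the law at $\theta$.

Drawing $\omega_t$ and then computing $a_t$ is equivalent in law to drawing $a_t\sim\pi_\theta(\cdot|s_t)$ and then $\omega_t$ given $(s_t,a_t)$. The high-fidelity environment uses only the actions. All the conditional draws can therefore be postponed until the trajectory ends. This is step 2, and step 3 completes the coupled pair. ∎

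## C Proof of Theorem 1

We first construct two estimators of $\nabla J(\theta+\eta e)-\nabla J(\theta)$, where $e$ is a unit vector.

**Lemma 3 (Adapted from Shen et al., 2019).** *For any $\eta>0$, one high-fidelity trajectory gives an unbiased estimator of this difference with norm at most $L\eta$. In particular, $J$ is $L$-smooth.*

*Proof.* Let $w_t(u)$ be the likelihood ratio of the first $t+1$ actions between $\theta+ue$ and $\theta$. Then
$$\nabla J(\theta+ue)=\mathbb E_\theta\sum_t\gamma^tr_tw_t(u)S_t(u).$$
The function $w_tS_t$ is Lipschitz on $[0,\eta]$, with derivative $w_t(\langle S_t,e\rangle S_t+\partial_uS_t)$ almost everywhere. Draw $u$ uniformly from $[0,\eta]$ and a trajectory at $\theta+ue$. By Fubini's theorem,
$$\eta\sum_t\gamma^tr_t\big(\langle S_t,e\rangle S_t+\partial_uS_t\big)$$
is almost surely defined and unbiased. Assumptions 1, 3 and 4 bound its norm by $L\eta$. ∎

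**Lemma 4.** *Under Assumption 7, put*
$$\bar\nu=\epsilon\sqrt m,\qquad R_1=\frac1{2\max\{\Lambda,TB\}},\qquad h=R_1\Big(\frac{\bar\nu}{9G}\Big)^{1/q}.$$
*If $\eta\le h$ and $n\ge2$, then $3qn$ high-fidelity trajectories give an unbiased estimator of the difference with $L^2$ error at most*
$$13q\,\frac\eta h\Big(\frac{\bar\nu}{\sqrt n}+\frac Gn\Big).$$

*Proof.* Note that $\nu\le\bar\nu\le\sqrt2G$, so $h\le R_1$. For a trajectory $\tau$ drawn at $\theta$, let $w=w_{T-1}$ and $f(u)=w(u)g_{\theta+ue}(\tau)$. Then $\mathbb Ef(u)=\nabla J(\theta+ue)$.

Fix $|u|\le R_1$, so that $w(u)\le\exp(1/2)$. Up to order $q$, the Taylor coefficients in $z$ of $g_{\theta+(u+z)e}(\tau)$ are dominated in norm by those of $G/(1-\Lambda z)$. The coefficients of $\log(w(u+z)/w(u))$ are dominated by those of $TBz/(1-\Lambda z)$. Hence those of $f(u+z)$ are dominated by the coefficients of
$$\frac{G}{1-\Lambda z}\exp\Big(\frac12+\frac{TBz}{1-\Lambda z}\Big).$$
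This series has nonnegative coefficients and is at most $9G$ at $z=R_1$. Consequently
$$\|f^{(q)}(u)\|/q!\le9GR_1^{-q}=\bar\nu h^{-q}.\tag{3}$$

Let $C_j$ be the Chebyshev polynomials, let $x_1,\dots,x_q$ be the zeros of $C_q$, and put $y=\eta/h$. Define
$$\lambda_i=\frac2q\sum_{j=1}^{q-1}C_j(x_i)\big(C_j(y)-C_j(0)\big).$$
By discrete orthogonality, $\sum_i\lambda_iQ(x_i)=Q(y)-Q(0)$ for every polynomial $Q$ of degree below $q$. Since $|C_j(y)-C_j(0)|\le j\pi y/2$, orthogonality also gives
$$\sum_i\lambda_i^2=\frac2q\sum_{j<q}\big(C_j(y)-C_j(0)\big)^2\le2q^2y^2 .$$

The estimator is $\sum_i\lambda_i\hat g_n(\theta+hx_ie)$ plus the average of $qn$ copies of
$$\varrho=f(\eta)-f(0)-\sum_i\lambda_if(hx_i),$$
with all samples independent. It is unbiased by construction.

Subtracting from $f$ its Taylor polynomial of degree $q-1$ at $0$ does not change $\varrho$. So (3) gives
$$\|\varrho\|\le\bar\nu\Big(y^q+\sum_i|\lambda_i|\Big)\le3q^{3/2}y\bar\nu .$$
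By Lemma 1, the total error is at most $\sqrt2qy(7\nu/\sqrt n+9G/n)+3qy\bar\nu/\sqrt n$, which implies the claim. ∎

**Lemma 5.** *Suppose that, given the past, each difference estimate in Algorithm 1 is unbiased, has $L^2$ error at most $\epsilon/(12\sqrt p)$, and uses $n_1$ high-fidelity trajectories. Then $\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon^2$ and*
$$N^h=O\big(m+L\Delta\epsilon^{-2}(n_1+m/p)\big).$$

*Proof.* Let $\xi_k=v_k-\nabla J(\theta_k)$. Within a period the errors are martingale increments, so $\mathbb E\|\xi_k\|^2\le2(\epsilon/12)^2\le(\epsilon/8)^2$. Smoothness gives
$$J(\theta_{k+1})-J(\theta_k)\ge\eta\big(\|v_k\|-\|\xi_k\|-\epsilon/8\big).$$
Summing and using $\Delta/(K\eta)\le\epsilon/8$, we get $\bar v\le\epsilon/4+K^{-1}\sum_k\|\xi_k\|$. Hence $\|\bar v\|_{L^2}\le3\epsilon/8$.

At least half of the indices are eligible for output. The error at the returned index therefore has $L^2$ norm at most $\sqrt2\epsilon/8$. Thus
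$$\|\nabla J(\hat\theta)\|_{L^2}\le3\epsilon/4+\sqrt2\epsilon/8<\epsilon .$$
Each of the $\lceil K/p\rceil$ refreshes costs $O(m)$, which gives the count. ∎

*Proof of Theorem 1(a).* Average $n_1=9p$ copies of the estimator in Lemma 3. The error is at most $L\eta/(3\sqrt p)=\epsilon/(12\sqrt p)$. Apply Lemma 5 with $p=\lceil\sqrt m\rceil$. ∎

*Proof of Theorem 1(b).* Constants here depend only on $G,L,\Delta,R_1$. We have $h\ge R_1\bar\nu/(9G)\gtrsim\sqrt\epsilon$. So $\eta\le h$ once $\epsilon$ is below a constant, and part (a) covers larger $\epsilon$. By Lemma 4, the hypothesis of Lemma 5 holds with
$$n_1=O\big(q^3(1+p\bar\nu^2/h^2+\sqrt p/h)\big).$$
Choose $p=\lceil\min\{h/\epsilon,(mh)^{2/3}\}\rceil$. Both entries of the minimum are bounded below by a positive constant, so rounding costs only a constant factor. Using $m=\bar\nu^2/\epsilon^2$,
$$\frac{p\bar\nu^2}{h^2}+\frac{\sqrt p}h+\frac mp\lesssim\frac{\bar\nu^2}{h\epsilon}+\Big(\frac{\bar\nu}{h\epsilon}\Big)^{2/3}\lesssim\frac{\bar\nu^{2-1/q}}\epsilon+\epsilon^{-2/3}.$$
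Finally, $\bar\nu^{2-1/q}\lesssim(1-\rho^2)^{1-1/(2q)}+\sqrt\epsilon$. Lemma 5 gives the bound. ∎

*Proof of Theorem 1(c).* Condition on the history at the start of a phase of Algorithm 2. For the analysis, carry out steps 2 and 3 at every grid point within distance $R$ of $\theta_0$. There are at most $(1+8R\sqrt d/\eta)^d$ such points.

Fix one of them. By Lemma 2 and Hoeffding's inequality, a block has fewer than $2n$ accepted pairs with probability at most $\exp(-n)\le1/16$. Given the acceptance pattern, the accepted pairs are independent coupled pairs. By Lemma 1 and Chebyshev's inequality, each block estimate therefore has error at most $\epsilon/24$ with probability at least $7/8$.

The blocks are independent. With probability at least $1-\exp(-b/4)$, more than half are this accurate, and then $\|v-\nabla J\|\le\epsilon/8$. By a union bound, this holds at all these grid points in all phases, except with probability $\epsilon^2/(4G^2)$.

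Work on this event. Rounding changes a move by at most $\eta/8$, so each move has length at most $9\eta/8$. It raises $J$ by at least
$$\frac{7\eta}8\cdot\frac{5\epsilon}8-\frac{9\eta}8\cdot\frac\epsilon8-\frac L2\Big(\frac{9\eta}8\Big)^2=\frac{127}{512}\eta\epsilon .$$
This exceeds both $\eta\epsilon/5$ and $\epsilon/5$ times the length of the move. In particular, no point is revisited, and each completed phase gains more than $\epsilon R/5$. Neither cap is exceeded. The algorithm therefore stops in step 4, with $\|\nabla J\|\le3\epsilon/4$.

Off the event, $\|\nabla J\|\le G$. Hence $\mathbb E\|\nabla J(\hat\theta)\|^2\le9\epsilon^2/16+\epsilon^2/4<\epsilon^2$. The high-fidelity cost is at most $8nbP$, as claimed. ∎

In all three parts, $\hat g_n$ is evaluated polynomially many times, and each evaluation uses $O(n^2)$ simulator trajectories.

## D Proof of Theorem 2

Auxiliary notation in this appendix is local, and all constants are absolute. Let $D=\lceil\log_2(40M^2)\rceil\ge8$ and $d_0=12D+1$. We choose an integer $K$ with $D\le K\le M$ below. The *keys* $u_1,\dots,u_K$ are independent and uniform in $\{\pm1\}^D$.

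Call a Lipschitz function *steep* at a point if there is a vector $V$ with $\|V\|_\infty\le1$ such that its derivative along $V$ is at least $10^{-3}$ almost everywhere on the cube of $\ell_\infty$-radius $1/100$ about that point.

### D.1 The corridor

Let $z=(t,x)\in\mathbb R^{1+6D}$, where $x$ consists of six registers $x^0,\dots,x^5\in\mathbb R^D$. Write $[y]=\min\{1,\max\{0,y\}\}$. Put $b_k=0$ for integers $k\le0$, and
$$b_k=\min\{\|x^{k\bmod6}-u_k\|_\infty,5\}\qquad(1\le k\le K).$$
For $k\ge1$, say that $z$ *hits key $k$* if $b_k<1$. Define
$$\Gamma_k=\min\big\{[2-2b_k],\ [k+2-t],\ [2(t-k+2)-b_{k-1}/5]\big\},\qquad\Gamma=\max_{k\le K}\Gamma_k,$$
$$H=\frac1{10}\sum_{k=1}^K(1-|t-k|)_+\,b_k,\qquad\phi=-t+\Gamma\cdot(2t-H)-\sum_i(|x_i|-2)_+ .$$
The last sum runs over all $6D$ coordinates. The term $H$ is the hint. The following facts are immediate from the definitions.

- $\Gamma_k>0$ requires $b_k<1$ and $|t-k|<2$.
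- If $|t-k|\le1$, then $\Gamma_k=[2-2b_k]$. In particular, $\Gamma=1$ for $t\le1$.
- $\Gamma$ is $3$-Lipschitz in $\ell_\infty$. Also $0\le H\le1/2$ and $|\partial_tH|\le1/2$.
- $\phi$ is nonincreasing in each $b_k$, because $2t-H>0$ for $t>1$.

**Lemma 6.** *The function $\phi$ is steep at every point that hits neither key $K-1$ nor key $K$.*

*Proof.* Let $z_0=(t_0,x_0)$ be the point and $Q$ its cube. If some coordinate of $x_0$ has absolute value at least $3$, move it toward zero. No $b_k$ increases, and $\phi$ increases at rate at least $1$. So assume $\|x_0\|_\infty<3$. The truncation at $5$ is then inactive on $Q$.

Let $j$ be an integer nearest to $t_0$. On $Q$, the function $\phi$ involves only $b_{j-3},\dots,b_{j+2}$, which use distinct registers. For each of these indices $k\le K$ with $b_k(z_0)\ge1/4$, let $V$ equal $(u_k-x_0^{k\bmod6})/b_k(z_0)$ on the corresponding register. Set all other entries of $V$ to zero.

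By convexity of the norm, each $b_k$ moved in this way has derivative along $V$ at most
$$\frac{2/100-b_k(z_0)}{b_k(z_0)}\le-\frac12$$
on $Q$. The other relevant $b_k$ are constant along $V$. The last sum in $\phi$ does not increase.

*Case 1: $\Gamma(z_0)\le1/10$.* Then $\Gamma\le1/5$ and $t>1$ on $Q$. Use the direction $V-e_t/20$, where $e_t$ is the unit vector of the coordinate $t$. The first two terms in each $\Gamma_k$ do not decrease.

The third term is constant on $Q$ unless $Q$ contains a point with $t\in[k-2,k-1]$. At such a point, $[2-2b_{k-1}]=\Gamma_{k-1}\le1/5$. So $b_{k-1}(z_0)\ge1/4$, and that register is moved. The argument of the third term then has derivative at least $-1/10+1/10=0$.

Thus $\Gamma$ does not decrease, and the derivative of $\phi$ is at least
$$\frac1{20}-\frac15\Big(\frac1{10}+\frac1{40}\Big)=\frac1{40}.$$

*Case 2: $\Gamma(z_0)>1/10$.* Then $\Gamma\ge1/20$ on $Q$. If $j>K$, positivity of $\Gamma(z_0)$ would force a hit of key $K-1$ or $K$. So $j\le K$.

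If $b_j(z_0)\ge1/4$, the hint gives a derivative along $V$ of at least $\frac1{20}\cdot\frac1{10}\cdot0.49\cdot\frac12>10^{-3}$. Otherwise $\Gamma=1$ on $Q$, and $\partial_t\phi\ge1/2$. ∎

### D.2 A bounded function on the whole space

Rewards must be bounded, and we must also hide the minima and saddle points. Put $P(z)=\phi(z)+\|z\|_1$. Then
$$P(z)=\Gamma\cdot(2t_+-H)+\sum_i\min\{|x_i|,2\}.$$
Hence $|P|\le15K$, and $P$ is locally independent of any coordinate whose absolute value exceeds $K+2$.

Let $\operatorname{tri}(y)=\operatorname{dist}(y,240K\mathbb Z)$. At a vertex $v\in120K\mathbb Z^{d_0}$, each coordinate is a peak or a trough of $\operatorname{tri}$. Fix an ordered set $I_v$ of $6D+1$ coordinates of the same type. Put $s_v=1$ for peaks and $s_v=-1$ for troughs. Define
$$F(y)=\sum_{i=1}^{d_0}\operatorname{tri}(y_i)+\sum_vs_v\Big[2-\frac{\|y-v\|_\infty}{30K}\Big]P\big((y-v)_{I_v}\big).$$
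At most one term of the second sum is nonzero. Define $F^l$ in the same way with $H$ replaced by $0$. Then
$$|F|,|F^l|\le135Kd_0,\qquad|F-F^l|\le1/2,$$
and $F$ is $O(K)$-Lipschitz in $\ell_\infty$.

Say that $y$ *hits key $k$* if $\|y-v\|_\infty<60K$ for a vertex $v$ and $(y-v)_{I_v}$ hits key $k$. A hit requires the signs of one register to equal $u_k$. A fixed $y$ therefore hits a given key with probability at most $2^{-D}$.

If $y$ hits no key of index at least $k$, all $\Gamma_i$ with $i\ge k$ can be set to zero. After this is done, $\Gamma>0$ requires $t<k+1$. Consequently:

$(\ast)$ With $\Gamma_i$ set to zero for $i\ge k$, the formula for $F^l$ uses only keys below $k$, and the formula for $F$ uses only keys below $k+2$.

**Lemma 7.** *The function $F$ is steep at every point that hits neither key $K-1$ nor key $K$.*

*Proof.* Suppose some $y_i$ is at distance at least $2K$ from $120K\mathbb Z$. On the cube about $y$, the first sum has constant slope $\pm1$ in $y_i$. The factors $P$ do not depend on $y_i$ there, so the second sum has slope at most $15K/(30K)=1/2$ in absolute value.

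Otherwise $y$ is within $2K$ of a vertex $v$. On its cube, $F$ equals $s_v\phi((y-v)_{I_v})$ plus a function of the remaining coordinates. Use $s_v$ times the direction from Lemma 6. ∎

### D.3 The two environments

There is one state, and $T=1$. The action is $a=\theta+\omega\in\mathbb R^{d_0}$, where $\omega$ has density proportional to $\exp(-\sqrt{1+\|\omega\|^2})$. If $d>d_0$, the policy ignores the extra parameters.

The score is $(a-\theta)/\sqrt{1+\|a-\theta\|^2}$, which is bounded by $1$ and $1$-Lipschitz. Along any line, it extends holomorphically to $|\operatorname{Im}u|\le1/2$ with norm at most $2$. Cauchy's estimate gives Assumption 7 with $\Lambda=4$ for all $q$.

For sufficiently large constants $C_1$ and then $C_2$, set
$$\ell=C_1D,\quad\alpha=C_2\epsilon D^{3/2},\quad K=\Big\lfloor\frac\Delta{2160\,\alpha d_0}\Big\rfloor,\quad\lambda=\frac{\sqrt{1-\rho^2}}{16},\quad\beta=\frac\alpha{2\lambda}.$$
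For small $c$, the hypotheses give $D\le K\le M$ and $\beta\le1$. The rewards are
$$r^l=\tfrac12+\alpha F^l(a/\ell),\qquad r^h=r^l+\lambda S,$$
where $S\in\{\pm1\}$ is a fresh coin with mean $\alpha(F-F^l)(a/\ell)/\lambda\in[-\beta,\beta]$. Thus
$$J(\theta)=\tfrac12+\alpha\,\mathbb EF((\theta+\omega)/\ell).$$
Since $\alpha|F|,\alpha|F^l|\le\Delta/16$, the initial gap is at most $\Delta$, and $|r^h-1/2|\le1/8$. We may take $U=\sigma=1$.

**Correlation.** A coupled pair has the same action in both environments. Let $\varsigma^2=\mathbb E\|\psi\|^2$. Since $\mathbb E\psi=0$,
$$\sqrt{\operatorname{Var}g^h}\ge\varsigma/2-\varsigma/8,\qquad\sqrt{\operatorname{Var}(g^h-g^l)}\le\lambda\varsigma .$$
Assumption 6 follows.

**Gradients.** Comparing with the density proportional to $\exp(-\|\omega\|)$ gives $\mathbb E\exp(\|\omega\|/2)\le3\cdot2^{d_0}$. Therefore
$$p_0:=\Pr(\|\omega\|>\ell/100)\le3\cdot2^{d_0}\exp(-\ell/200).$$
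If $F$ is steep at $\theta/\ell$ with direction $V$, then
$$\langle\nabla J(\theta),V\rangle\ge\frac\alpha\ell\big(10^{-3}(1-p_0)-O(K)p_0\big)\ge\frac\alpha{2000\,\ell}.$$
The last step uses $K\le2^D$ and the choice of $C_1$. Since $\|V\|\le\sqrt{d_0}$, the choice of $C_2$ gives $\|\nabla J(\theta)\|\ge2\epsilon$. By Lemma 7,
$$\|\nabla J(\theta)\|<2\epsilon\quad\Longrightarrow\quad\theta/\ell\text{ hits key }K-1\text{ or key }K.\tag{4}$$

### D.4 The cost of finding the keys

Each trajectory is a query at the point $a/\ell$. Append the outputs as simulator queries with $a=\theta$, so that there are at most $2M$ queries. Let $\tau_k$ be the index of the first query that hits some key of index at least $k$.

Put $n=\lfloor1/(200\beta^2)\rfloor$. For $3\le k\le K-1$, let $E_k$ be the event that $\tau_k<\infty$ and at most $n$ high-fidelity queries have indices in $[\tau_{k-2},\tau_k)$. We claim that $\Pr(E_k)\le1/10$. To prove this, we compare the true experiment with two others.

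In *experiment I*, the first $n$ coins at or after query $\tau_{k-2}$ are fair. A coin with mean at most $\beta$ in absolute value has Kullback–Leibler divergence at most $\beta^2$ from a fair coin. By the chain rule and Pinsker's inequality, the joint law of the keys and the transcript changes by at most $\sqrt{n\beta^2/2}\le1/20$ in total variation.

In *experiment II*, rewards and coin means are computed with $\Gamma_i=0$ for all $i\ge k$. In addition, all coins are fair from the first query that hits key $k-2$ or $k-1$ onward. By $(\ast)$, applied with $k$ and with $k-2$, the transcript is independent of $u_k,\dots,u_K$. Hence, in this experiment,
$$\Pr(\tau_k<\infty)\le2MK2^{-D}\le1/20 .$$

Couple I and II using the same keys, the same internal randomness, and the same uniform variables for the coins. If $E_k$ occurs in I, all responses before query $\tau_k$ agree. Then $\tau_k<\infty$ in II as well. This proves the claim.

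Now consider the odd $k\in[3,K-1]$. There are at least $K/4$ of them, and their intervals $[\tau_{k-2},\tau_k)$ are disjoint. By Markov's inequality, with probability at least $4/5$, fewer than half of their events $E_k$ occur. In that case, hitting key $K-1$ or $K$ requires more than
$$\frac K8\cdot\frac1{200\beta^2}=\Omega\Big(\frac{(1-\rho^2)\Delta}{\epsilon^3D^{11/2}}\Big)$$
high-fidelity queries. This exceeds the budget when $c$ is small. By (4), every output then has gradient norm at least $2\epsilon$. Averaging over the keys gives a fixed problem with the same guarantee. ∎

## E Scalar Correlation Does Not Suffice

We show that (1) can fail when $\rho$ only bounds the correlation of $X_\theta(\tau^h)$ and $X_\theta(\tau^l)$ from below. The example has $T=1$, where our loss coincides with that of Liu et al. (2026a).

Take the family from Theorem 2 with correlation parameter $0$, $\Delta=1$, $M=\lceil\epsilon^{-3}\rceil$ and small $\epsilon$. Replace the simulator reward by zero. Add a second initial state of probability $1/2$. In this state both rewards equal $1$, and the action is drawn from $\mathcal N(0,\kappa^2I)$ regardless of $\theta$.

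Assumptions 1–5 still hold, and $\nabla J$ is halved. Since $g^l=0$, MFPG coincides with plain REINFORCE. Each scalar loss equals $-d_0\log\kappa$ times the indicator of the second state, plus a term whose second moment is bounded uniformly in $\kappa$, $\theta$ and the keys. Their correlation therefore tends to $1$ uniformly as $\kappa\to\infty$.

Choose $\kappa$ so that the scalar hypothesis holds with $1-\rho^2\le\epsilon^2/4$. Use step size $1/L_T$ for the first $N=\lceil8L_T/\epsilon^2\rceil$ iterations. Then (1) would give $\min_k\mathbb E\|\nabla J(\theta_k)\|^2\le\epsilon^2/2$.

This run can be simulated on the original family with $O(\epsilon^{-2})$ high-fidelity trajectories. Apply Theorem 2 with all the iterates as outputs. On some problem, $\mathbb E\|\nabla J(\theta_k)\|^2\ge4\epsilon^2/5$ for every $k\le N$, which is a contradiction. ∎
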